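# The Price of Separation in Opportunistic Spectrum Access with Multi-Channel Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhao, and Swami showed that a secondary user who senses one channel per slot loses nothing by designing its spectrum sensor and access strategy myopically. We determine how much this separation can lose when $L\ge2$ of $N$ channels are sensed. We work in their finite-horizon model, with stationary channels and a collision probability of at most $\zeta$ given every acknowledgement history.

For independent two-state Markov channels, the worst-case ratio of the optimal throughput to that of the separated design is $\Theta(\zeta^{-3/2})$ for every $L\ge2$. The upper bound holds even if the transmitter stores its measurements and has a free control channel. The lower bound needs neither, and for $L\ge3$ it holds with an energy detector of any fixed SNR on the data channels.

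For correlated channels and fixed $L\ge2$, the worst-case ratio is $(1-o(1))N/(Lq)$ as $N\to\infty$, where $1-q>0$ is the false alarm probability of the energy detector. This holds however accurate the detector is, and also for myopic designs that exploit the correlation. With binary measurements, such designs can even lose a factor $(1-o(1))N/L$ against ignoring the correlation. All our examples include channels of very small bandwidth.

**Index Terms:** Opportunistic spectrum access, separation principle, partially observable Markov decision process.

## I. Introduction

In opportunistic spectrum access (OSA), a secondary user looks for idle licensed channels with an imperfect sensor and must rarely transmit on busy ones. Chen, Zhao, and Swami [1] formulated this task as a constrained partially observable Markov decision process (POMDP) whose observations are acknowledgements (ACKs). For single-channel sensing they proved a separation principle (SP). The user should run a Neyman–Pearson (NP) detector whose miss probability equals the collision limit $\zeta$, and transmit exactly when it reports an idle channel. Only the choice of channel requires planning.

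With multi-channel sensing, the same rule can be applied to each sensed channel. This *SP approach* is optimal among designs that treat channels separately [1, Thm. 3]. On independent channels it maximizes the instantaneous throughput even against joint access rules [1, Prop. 3]. It is remarked in [1] that joint access can nevertheless raise the overall throughput, and two heuristics are proposed there for correlated channels. In this paper, we determine how large the improvement can be.

### A. Sources of Loss

Let $q$ be the probability that the NP detector recognizes an idle channel. For an energy detector with a fixed SNR and sample size, $q=\Theta(\zeta)$ as $\zeta\to0$.

*Search: Waiting for an ACK vs. Reporting a Measurement.* Under the SP approach, the receiver needs about $1/q$ slots to tell an idle channel from a busy one. A joint design can report measurements through the ACKs of another channel and discard a busy channel in $O(1)$ slots.

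*Access: Public vs. Private Evidence.* The constraint applies to collisions *given that the channel is busy*. Public evidence that a channel is idle therefore does not permit more access. Evidence that only the transmitter can interpret does, but each ACK makes the state public again. We show that this raises the sustainable access rate from $q$ to order $\sqrt q$ and no further.

*Tracking: Immediate Reward vs. Information.* On correlated channels, a slight difference in what two access rules reveal can decide whether an idle channel is found at all.

### B. Main Results

*Independent Channels.* The optimal throughput is at most $O(q^{-3/2})$ times that of the SP approach, uniformly in all other parameters (Theorem 1). This order is attained for every $L\ge2$ and $2\zeta\le q\le1$ (Theorem 2). Search contributes a factor $q^{-1}$ and access a factor $q^{-1/2}$. Since $q\ge\zeta$, the worst case is $\Theta(\zeta^{-3/2})$.

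*Correlated Channels.* Staying on the best $L$ channels guarantees a fraction $Lq/N$ of the optimum. For large $N$, the SP approach and both heuristics of [1] guarantee no more than this, even with optimal sensing policies (Theorem 3). The heuristics can also be far worse than the SP approach (Theorem 4).

These are worst-case scaling results. The constants are not optimized, and the examples are not models of typical traffic.

### C. Related Work

The closest work is the discussion after Proposition 3 of [1], which suggests giving up access to a narrow channel in order to learn about a wide one. Our constructions start from that idea. Unnikrishnan and Veeravalli [2] track channels from measurements using a dedicated control channel, and show by simulation a gain over ACK-based tracking. Their access rule uses only the current measurement. Che, Zhang, and Gong [3] extend single-channel separation to reactive primary users. We know of no published bound on the worst-case ratio studied here.

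Much of the later literature fixes the access rule and studies channel selection, through myopic sensing [4], index policies [5], or approximation algorithms [6]. Like [6], our upper bound uses Whittle's relaxation [7] of the sensing budget to an average.

We borrow several other tools. Repeated sequential tests are standard in quickest search [8], and our access statistic is of the type used in Bayesian change detection [9]. Amplifying an erasure gap by repetition and parity is the polarization method of [10], [11]. Hiding a state in random shares is the masking method of [12].

### D. Organization

Sections II and III give the model and the classes of designs. Section IV treats independent channels, Section V treats correlated channels, and Section VI concludes. Full proofs are in the appendices.

## II. Network Model

There are $N$ channels with bandwidths $B_n>0$. In slot $t\in\{1,\dots,T\}$, channel $n$ has state $S_n(t)\in\{0\text{ (busy)},1\text{ (idle)}\}$. The vector $\mathbf S(t)$ is a known Markov chain started in a stationary distribution. Write $\pi_n=\Pr\{S_n(t)=1\}$.

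We call the channels *independent* if they are independent two-state chains whose transition probabilities $\alpha_n$ (busy to idle) and $\beta_n$ (idle to idle) lie in $(0,1)$. We then put $b_n=1-\beta_n$.

The law of the measurement $Y_n(t)$ depends only on $n$ and $S_n(t)$. Measurements are conditionally independent given the states. In slot $t$, the transmitter sees the measurements of a set $\mathcal A(t)$ of $L$ channels. It makes access decisions $\Phi_n(t)\in\{0,1\}$, with $\Phi_n(t)=0$ outside $\mathcal A(t)$. Both ends observe the ACKs $K_n(t)=S_n(t)\Phi_n(t)$.

Let $\psi_n(\delta)$ be the largest probability of declaring an idle channel idle, over randomized tests on $Y_n(t)$ that declare a busy channel idle with probability at most $\delta$. This function is concave and nondecreasing, and $\psi_n(\delta)\ge\delta$. For $\zeta\in(0,1)$, define
$$q_n=\psi_n(\zeta),\qquad q=\min_n q_n\ge\zeta .$$
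Let $\Theta_n(t)\in\{0,1\}$ be the outcome of an NP test attaining $q_n$. We regard $Y_n(t)$ and $\Theta_n(t)$ as defined whether or not the channel is sensed.

## III. Constrained POMDP Formulation

Let $H_t$ be the ACK history before slot $t$. A *design* chooses $\mathcal A(t)$ from $H_t$. It chooses the access decisions as a randomized function of $H_t$ and the current measurements on $\mathcal A(t)$. It is *feasible* if
$$\Pr\{\Phi_n(t)=1,\,S_n(t)=0\mid H_t\}\le\zeta\Pr\{S_n(t)=0\mid H_t\}\qquad\forall n,t. \tag{1}$$
Its throughput is $\mathbb E\sum_{t,n}B_nK_n(t)$. We compare three quantities.

- $V^*$ is the supremum of the throughput over feasible designs.
- $V_{\rm SP}$ is the throughput of the rule $\Phi_n(t)=\Theta_n(t)$, $n\in\mathcal A(t)$, under the best sensing policy.
- $V_{\rm my}$ is the supremum over *myopic* designs, with arbitrary sensing policies and tie-breaking.

A myopic design maximizes the expected reward of each slot given $H_t$ and $\mathcal A(t)$. It may maximize over all feasible access rules, as the PHY layer approach of [1] does. It may instead maximize over feasible rules that use only the outcomes $\Theta_n(t)$, as the MAC layer approach does.

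**Remarks:**

1. Constraint (1) is the one in the optimality equation of [1, Sec. V-A], where collisions are evaluated under the current belief vector. The belief is a sufficient statistic, so $V^*$ is the value of that equation.
2. Shared random bits may be included in $H_t$. Fixing them at their best value preserves (1) and does not lower the throughput.
3. A *design with memory* may also base $\mathcal A(t)$ and its access decisions on all measurements taken earlier, subject to (1). This models a free control channel, as in [2].

## IV. The Price of Separation for Independent Channels

### A. A Square-Root Law for Access

For a given design, let $x_n$ be the expected number of slots in which channel $n$ is sensed, and let $a_n$ be its expected number of ACKs. Put $\ell_n=\min\{1/b_n,T\}$.

**Proposition 1.** *On independent channels, every feasible design, with or without memory, satisfies*
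$$a_n\le\pi_nT\left(3\sqrt{q_n}+2b_n+2/T\right), \tag{2}$$
$$a_n\le3\pi_nx_n\left(1+\ell_n\sqrt{q_n}\right). \tag{3}$$

*Proof:* An ACK certifies that the channel is idle, which leaves little collision budget for the next slots. See Appendix A. ∎

By (2), no amount of learning lets the user occupy more than about $3\sqrt{q_n}$ of the idle time of a slowly varying channel.

### B. Upper Bound

**Theorem 1.** *On independent channels, for all $N,L,T$, bandwidths, and sensors,*
$$V^*\le1200\,q^{-3/2}\,V_{\rm SP}\le1200\,\zeta^{-3/2}\,V_{\rm SP}.$$
*The same bound holds for the throughput of every feasible design with memory.*

*Proof:* We convert the sensing frequencies of any design into a sensing policy for the SP approach and compare it with (3). See Appendix B. ∎

### C. A Matching Construction

**Theorem 2.**

*(a) There is an absolute constant $c>0$ such that, for every $L\ge2$ and $0<2\zeta\le q\le1$, some instance with independent channels and $\min_nq_n=q$ has $V^*\ge c\,q^{-3/2}V_{\rm SP}$.*

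*(b) Fix the SNR and the number of samples in the Gaussian model of [1, Sec. IV-F]. There is $c'>0$ such that, for every $L\ge3$ and $\zeta\le1/2$, some instance with independent channels has $V^*\ge c'\zeta^{-3/2}V_{\rm SP}$. Its unit-bandwidth channels have this sensor, and its remaining channels are narrow and sensed without error.*

*Proof:* See Appendix C. ∎

The design first finds an idle channel by reporting its sensing outcomes. It then works in blocks. In each block, the transmitter reads a private bit, the *key*, from the state of an unused narrow channel. If the key is 1, it reports its true sensing outcomes and may transmit. If the key is 0, it reports artificial outcomes that look idle and sends no data.

The common belief must allow for artificial reports. The probability that the channel has become busy therefore grows linearly in time, and most of it lies on the event that the key is 0. No collision occurs on that event. After $k$ slots, a transmitter with key 1 can thus access with probability of order $kq$. An ACK arrives when $k^2q$ is of order one.

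This design has a separate binary sensor on each channel, and only its access rule is joint. It therefore belongs to the class in which the SP approach is locally optimal [1, Prop. 3].

## V. The Price of Separation for Correlated Channels

### A. Tight Bound

Call a sensor *regular* if $\psi(\zeta)<1$ and its NP test at $\zeta$ is deterministic and unique up to null sets. The Gaussian model is regular for every SNR and sample size, since its likelihood ratio is positive, finite, and continuously distributed.

**Theorem 3.**

*(a) Every instance satisfies $V^*\le\frac{N}{Lq}\min\{V_{\rm SP},V_{\rm my}\}$.*

*(b) Fix $L\ge2$, $\zeta$, and a regular sensor. As $N\to\infty$, there are instances with $N$ channels, all having this sensor, such that*
$$V^*\ge(1-o(1))\,\frac{N}{Lq}\,\max\{V_{\rm SP},V_{\rm my}\}.$$

*Proof:* The occupancy of a pilot channel encodes which channels will next be idle. A joint design can decode it, while the other designs almost always learn nothing. See Appendix D. ∎

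Thus independence cannot be dropped from Theorem 1. The factor $1/q$ in (b) comes from always accessing channels known to be idle. If our design applies the NP test there too, the ratio is still $(1-o(1))N/L$.

### B. Exploiting Correlation Myopically

In the simulations of [1], both heuristics outperform the SP approach. The order can be reversed by an unbounded factor.

**Theorem 4.** *Fix $L\ge2$ and $\zeta<v<u<1$. As $N\to\infty$, there are instances with $N$ channels, binary measurements, and $q_n\in\{u,v\}$ such that $V_{\rm SP}\ge(1-o(1))\frac NLV_{\rm my}$.*

*Proof:* On two identical channels, a myopic design takes the same decision twice and gets one useful ACK instead of two. See Appendix E. ∎

By Theorem 3(a), this ratio cannot exceed $N/(Lv)$.

## VI. Conclusion

Once two channels are sensed, separation can lose an unbounded factor. For stationary independent channels, the worst case is $\Theta(\zeta^{-3/2})$, and measurement memory and a control channel do not change this order. For correlated channels with regular sensors, it is asymptotically $N/(Lq)$. Our examples use unequal bandwidths, and we do not know whether the same ratios occur with equal ones.

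## Appendix A: Proof of Proposition 1

Fix a channel and drop its index, so that here $q$ means $q_n$. A *run* is a maximal interval of idle slots in $\{1,\dots,T\}$.

**Lemma 1.** *For $j\ge1$ and $t=s+j\le T$,*
$$\Pr\{K(s)=K(t)=1,\ s\text{ and }t\text{ lie in one run}\}\le jq\Pr\{K(s)=1\}.$$

*Proof:* Let $E=\{K(s)=1\}$ and $F=E\cap\{S(s)=\dots=S(t-1)=1\}$. Assume $\Pr F>0$.

Given $F$, the pair $(S(t),Y(t))$ is independent of the past, the other channels, and the design's random bits. Hence, given $F$, the decision $\Phi(t)$ is a randomized test on $Y(t)$. Let $\delta=\Pr\{\Phi(t)=1\mid F,S(t)=0\}$. By monotonicity and concavity of $\psi$,
$$\Pr\{K(t)=1\mid F\}\le\psi(\delta)\le q\max\{1,\delta/\zeta\}. \tag{4}$$
The event $E$ is determined by $H_t$ and implies $S(s)=1$. So (1) and a union bound on the next $j$ transitions give
$$b\,\delta\Pr F\le\Pr\{E,\Phi(t)=1,S(t)=0\}\le\zeta\Pr\{E,S(t)=0\}\le\zeta jb\Pr E .$$
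Since $b>0$, both $\Pr F$ and $(\delta/\zeta)\Pr F$ are at most $j\Pr E$. Multiplying (4) by $\Pr F$ proves the lemma. ∎

Let $k\ge0$ be the largest integer with $k(k+1)\le1/q$. Then $1/q<2(k+1)^2$, so $2/(k+1)\le3\sqrt q$.

Call an ACK *isolated* if no ACK follows it in the same run within $k$ slots. By Lemma 1, the expected number of other ACKs is at most $aqk(k+1)/2\le a/2$. Hence $a$ is at most twice the expected number of isolated ACKs. Moreover, $R$ consecutive slots of a run contain at most $1+R/(k+1)$ isolated ACKs.

The expected number of runs is at most $\pi(1+bT)$, and their expected total length is $\pi T$. This proves (2).

For (3), suppose first that $\beta<\alpha$. Given the past, the channel is idle with probability at most $\alpha$, and $\alpha\le2\alpha/(\alpha+b)=2\pi$. Thus $a\le2\pi x$.

Now let $\beta\ge\alpha$. Call the first sensed slot of a run a *discovery*. Fix $t$. Condition on the random bits, on the other channels, and on this channel's states and measurements at its sensed slots before $t$. These determine whether it is sensed at $t$.

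- If it has never been sensed, it is idle at $t$ with probability $\pi$.
- Otherwise, it evolves as the original chain from its last sensed slot $s$. A discovery at $t$ requires a busy slot in $[s,t-1]$. From the first such slot $s'$, the probability of being idle at $t$ is $\pi(1-(\beta-\alpha)^{t-s'})\le\pi$.

So the expected number of discoveries is at most $\pi x$. All ACKs of a run occur at or after its discovery, and this part of the run has conditional expected length at most $\ell$. Therefore $a\le2\pi x(1+\ell/(k+1))$, which gives (3). ∎

## Appendix B: Proof of Theorem 1

Fix a feasible design, possibly with memory. Then $0\le x_n\le T$ and $\sum_nx_n\le LT$. Define
$$g_n=\min\{x_n,\ \pi_nT,\ \pi_nx_nq_n\ell_n\}.$$
Combining (3) with $a_n\le\min\{x_n,\pi_nT\}$ gives
$$a_n\le3\pi_nx_n+3q_n^{-1/2}g_n. \tag{5}$$
Always sensing the $L$ channels with the largest $B_nq_n\pi_n$ shows that
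$$V_{\rm SP}\ge\sum_nB_nq_n\pi_nx_n. \tag{6}$$

**Lemma 2.** $\sum_{n:\ell_n\ge2}B_nq_ng_n\le384\,V_{\rm SP}$.

*Proof:* Use only the channels with $\ell_n\ge2$. Set
$$h_n=\lfloor\ell_n/2\rfloor,\qquad p_n=\frac{g_n}{6\pi_nq_n\ell_nT}.$$
The three terms defining $g_n$ give, in order,
$$h_np_n\pi_nq_n\le\frac{x_n}{12T},\qquad h_np_nq_n\le\frac1{12},\qquad p_n\le\frac{x_n}{6T}. \tag{7}$$

Draw independent shared bits $C_n(t)$ with mean $p_n$. Channel $n$ *requests* slot $t$ if $C_n(t)=1$, or if $C_n(s)=K_n(s)=1$ for some $s\in[t-h_n,t-1]$. Grant up to $L$ requests in order of channel index. Spare sensors are placed arbitrarily, which does not affect any request.

By (7), channel $n$ requests a given slot with probability at most $p_n+h_np_n\pi_nq_n\le x_n/(4T)$.

Fix $n$ and drop its index. Let $F_t$ be the event that fewer than $L$ channels of smaller index request slot $t$. These events are jointly independent of the states, outcomes, and bits of channel $n$. By Markov's inequality $\Pr F_t\ge3/4$, so $\Pr(F_s\cap F_t)\ge1/2$ for all $s,t$.

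For $t>h$, an ACK occurs at $t$ if the following four events hold. Each probability is conditional on the preceding events.

1. The channel is idle throughout $[t-h,t]$. This has probability $\pi\beta^h\ge\pi(1-hb)\ge\pi/2$.
2. Some $s\in[t-h,t-1]$ has $C(s)=\Theta(s)=1$. This has probability $1-(1-pq)^h\ge hpq/2$, by (7).
3. $F_s\cap F_t$ holds for the first such $s$. This has probability at least $1/2$.
4. $\Theta(t)=1$. This has probability $q$.

There are at least $T/2$ such slots $t$, and $h\ge\ell/4$. The expected number of ACKs is therefore at least $\pi q^2p\ell T/64=qg/384$. ∎

If $\ell_n<2$, then $g_n\le2\pi_nx_n$. So (6) and Lemma 2 give $\sum_nB_nq_ng_n\le386V_{\rm SP}$. By (5) and (6),
$$\sum_nB_na_n\le\left(3q^{-1}+3\cdot386\,q^{-3/2}\right)V_{\rm SP}\le1200\,q^{-3/2}V_{\rm SP}.\qquad∎$$

## Appendix C: Proof of Theorem 2

Consider a sensor with $q=\psi(\zeta)$. Suppose it admits a test with false alarm probability $\epsilon$ and miss probability $\delta\ge\zeta$, where $\epsilon+\delta<1$. Call the output of this test the *alarm bit*, with 1 meaning busy. Its laws $P_1$ (idle) and $P_0$ (busy) have $P_1(1)=\epsilon$ and $P_0(0)=\delta$. Put
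$$\lambda(z)=\frac{P_0(z)}{P_1(z)}\in(0,\infty],\qquad\rho=\sum_z\sqrt{P_0(z)P_1(z)}<1,\qquad\kappa=\frac1{1-\rho}.$$
Note that $\mathbb E_{P_1}\lambda\le1$ and $\mathbb E_{P_1}\lambda^{1/2}=\mathbb E_{P_0}\lambda^{-1/2}=\rho$.

**Lemma 3.** *Let $L\ge3$, or let $L\ge2$ and $\epsilon=0$. There is an instance with independent channels, each having either this sensor and unit bandwidth or an error-free sensor and small bandwidth, such that*
$$\frac{V^*}{V_{\rm SP}}\ge\frac{1-\epsilon}{10^5\kappa^2}\cdot\frac{\sqrt{\zeta/\delta}}{q^2}.$$

For part (a) of the theorem, let the measurement be the alarm bit itself, with $\epsilon=0$ and $\delta=\zeta/q\le1/2$. Then $\psi(\zeta)=q$ and $\rho=\sqrt\delta$, so $\kappa^2\le12$. The lemma gives the claim.

For part (b), take $M$ samples with noise power $\sigma_0^2$ and signal power $\sigma_1^2$. The ratio of the idle density to the busy density is at most $(1+\sigma_1^2/\sigma_0^2)^{M/2}$, so $q\le(1+\sigma_1^2/\sigma_0^2)^{M/2}\zeta$. Apply the lemma to the energy detector with $\delta=1/2$.

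It remains to prove the lemma.

### 1) The instance

Let $k=\lceil8\kappa\sqrt{\delta/\zeta}\rceil\le9\kappa\sqrt{\delta/\zeta}$, and let $T\ge1/q$ be a multiple of $4k$. A *group* consists of:

- $T$ *data* channels with unit bandwidth, the given sensor, $\alpha=\eta^2$, and $b=\eta$;
- one *control* channel, which is always idle;
- $T/(4k)$ *key* channels, each constant in time and idle with probability $1/2$.

Control and key channels have error-free sensors and, for now, zero bandwidth. Step 7 removes these degeneracies. Asymptotics refer to $\eta\to0$ with everything else fixed.

Each group uses three sensors, or two if $\epsilon=0$. We run as many independent groups as fit, which is at least $L/5$. Unused sensors are placed on extra control channels that are never accessed. Each group acts only on its own ACKs, so we may analyze one group.

### 2) The search phase

In the first $T/2$ slots, examine the data channels in order without accessing them. In each slot, report the alarm bit $Z$ of the current channel by accessing the control channel if and only if $Z=1$. Move to the next channel once the product of $\lambda(Z)$ over the current channel's reports is at least 2. The channel current at the end is the *candidate*.

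An always idle channel is dropped with probability at most $1/2$, by the maximal inequality for nonnegative supermartingales. An always busy channel survives $j$ reports with probability at most $\sqrt2\rho^j$, by Markov's inequality for the inverse square root of the product. It therefore takes at most $2\kappa$ slots on average.

Let $E_i$ be the event that data channel $i$ is always idle and the group's other data channels are always busy. Then $\Pr E_i=(1+o(1))\eta$. If $i-1\le T/(8\kappa)$, then given $E_i$ the search reaches $i$ with probability at least $1/2$. Hence at least $T/(8\kappa)$ indices $i$ satisfy
$$\Pr\{i\text{ is the candidate}\mid E_i\}\ge1/4. \tag{8}$$

### 3) The access phase

Divide the remaining slots into $T/(4k)$ blocks of length $2k$, each with a fresh key channel. Number the slots of a block by $j=1,\dots,2k$. In each slot, sense the candidate, the key, and the control channel, and report a bit $Z_j$.

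- If the key is idle, $Z_j$ is the candidate's alarm bit.
- If the key is busy, $Z_j$ is a fresh sample from $P_1$.

When $\epsilon=0$, the value $Z_j=1$ occurs only if the key is idle. We then send the report on the key channel itself, and two sensors suffice.

Condition on the history before the block. The candidate's states $S(1),\dots,S(2k)$ form a Markov chain with some initial busy probability $w$, independent of the key. Let $S'$ be an independent copy of this chain, and define
$$D_j=\Pr\{S'(j)=0\},\qquad U_j=\mathbb E_{S'}\Big[1_{[S'(j)=0]}\prod_{i<j:\,S'(i)=0}\lambda(Z_i)\Big].$$
Call slot $j$ *safe* if $j>k$, all of $\lambda(Z_1),\dots,\lambda(Z_{j-1})$ are finite, and
$$U_j\le32\kappa^2D_j/k.$$
Safety is determined by the ACK history. Access the candidate with probability $1/k$ if the slot is safe, the key is idle, the current alarm bit is 0, and the candidate has had no ACK in this block. Otherwise do not access it.

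### 4) Feasibility

Control and key channels suffer no collisions. For the candidate, fix reports $z_1,\dots,z_{j-1}$ that make slot $j$ safe. Let $H$ be the event that these reports occur with no ACK on the candidate, and let $Q=\prod_{i<j}P_1(z_i)>0$. Then
$$\Pr\{H,S(j)=0,\text{key busy}\}=\tfrac12QD_j,\qquad\Pr\{H,S(j)=0,\text{key idle}\}\le\tfrac12QU_j .$$
The inequality comes from dropping the requirement of no ACK. Access has probability 0 given the first event and $\delta/k$ given the second. Thus
$$\Pr\{\Phi(j)=1\mid H,S(j)=0\}\le\frac{\delta U_j}{kD_j}\le\frac{32\kappa^2\delta}{k^2}\le\frac\zeta2. \tag{9}$$

### 5) Throughput of the design

Condition on $E_i$ and on a history before the block in which $i$ is the candidate. The key is uniform, and for either key value the $Z_j$ are i.i.d. with law $P_1$.

Split $U_j$ according to the first slot $s$ of the final busy interval of $S'$. The term for $s=1$ is at most $w\prod_{m<j}\lambda(Z_m)$. The term for $2\le s\le j$ is at most $W_s\,\eta\prod_{m=s}^{j-1}\lambda(Z_m)$, where
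$$W_s=\mathbb E_{S'}\Big[1_{[S'(s-1)=1]}\prod_{m<s-1:\,S'(m)=0}\lambda(Z_m)\Big].$$
Here $W_s$ is independent of $Z_s,Z_{s+1},\dots$, and $\mathbb EW_s\le1$. Subadditivity of the square root and Jensen's inequality give
$$\mathbb E\sqrt{U_j}\le\sqrt w\,\rho^{j-1}+\sqrt\eta\sum_{s=2}^j\rho^{j-s}\le\sqrt w\,\rho^{j-1}+\kappa\sqrt\eta .$$

Take $\eta$ so small that $(1-\eta)^{2k}\ge1/2$ and $k\eta\le1$, and let $j>k$. From a busy start, the chain is busy at $j$ with probability at least $1/2$. From an idle start, the paths with one transition show that this probability is at least $k\eta/2$. So $D_j\ge\max\{w,k\eta\}/2$. Since $k\rho^k\le\kappa$,
$$\mathbb E\sqrt{U_j/D_j}\le\sqrt2\,\rho^k+\sqrt2\,\kappa/\sqrt k\le2\sqrt2\,\kappa/\sqrt k .$$
By Markov's inequality, each slot $j>k$ is safe with probability at least $1/2$.

Let $\nu\le k$ count the safe slots with $Z_j=0$. Then $\mathbb E\nu\ge k(1-\epsilon)/2$. Given an idle key, the block yields an ACK on the candidate with probability
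$$\mathbb E\left[1-(1-1/k)^\nu\right]\ge(1-e^{-1})\,\mathbb E\nu/k\ge(1-\epsilon)/4,$$
by concavity in $\nu$. Combining this with (8) and summing over groups,
$$V^*\ge(1-o(1))\,\frac L5\cdot\frac{\eta T}{8\kappa}\cdot\frac14\cdot\frac T{4k}\cdot\frac{1-\epsilon}8=(1-o(1))\frac{(1-\epsilon)\eta LT^2}{5120\,\kappa k}. \tag{10}$$

### 6) Throughput of the SP approach

Except with probability $O(\eta^2)$, all data channels are constant and at most one of them is idle. Fix a sensing policy. Let $X_i$ count the slots in which it senses data channel $i$ when all data channels are busy, so that $\sum_iX_i\le LT$.

If only $i$ is idle, the history can be coupled to the all-busy history until the first ACK on $i$. That ACK occurs with probability at most $q\,\mathbb EX_i$, and at most $qT$ further ACKs follow in expectation. Since $qT\ge1$,
$$V_{\rm SP}\le\eta\,qLT(1+qT)+O(\eta^2)\le(2+o(1))\,\eta q^2LT^2. \tag{11}$$
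This bound does not depend on the laws of the control and key channels. For small $\eta$, (10) and (11) give the inequality of the lemma strictly, since $2\cdot5120\cdot9<10^5$.

### 7) Removing the degeneracies

Fix such an $\eta$. Give the keys $\alpha=b=\eta'$ and the control channels $\alpha=\beta=1-\eta'$. Give all these channels bandwidth $\eta'$. Use the same design, but access these channels only when they are idle, and stop all access after any history that was impossible for $\eta'=0$.

There are finitely many remaining histories. After each of them, the candidate is busy with positive probability when $\eta'=0$. Its conditional collision probability is therefore continuous at $\eta'=0$, and (9) gives feasibility for small $\eta'$. The design's throughput is continuous as well, and (11) increases by at most $LT\eta'$. ∎

## Appendix D: Proof of Theorem 3

For (a), note that $V^*\le T\sum_nB_n\pi_n$. Always sense the $L$ channels with the largest $B_n\pi_n$. The SP rule then earns at least $(Lq/N)T\sum_nB_n\pi_n$. A myopic rule earns at least as much in each slot, because the SP rule is available to it after every history. We now prove (b).

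### 1) The instance

Let $\epsilon=1-q\in(0,1)$, and put
$$G=\left\lfloor\frac{N-\sqrt N}L\right\rfloor,\qquad d=\lceil\log_2G\rceil,\qquad r=\left\lceil\frac{6\ln G}{\zeta q}\right\rceil,\qquad m=\lceil G\epsilon^{-r}\rceil .$$
There are $L$ groups of $G$ unit-bandwidth *data* channels, and one *pilot* channel. Time is divided into independent periods of length $\tau=2rmLd+1$, generated as follows.

1. Choose independent uniform channels $J_1,\dots,J_L$, one from each group, and write their indices as $Ld$ bits.
2. Split each bit into $m$ binary *shares*, uniform subject to their parity being that bit.
3. For each share $y$ in turn, the pilot takes the states $(y,1-y)$, repeated $r$ times. All data channels are busy meanwhile.
4. In the last slot, the *data slot*, the pilot is busy and $J_1,\dots,J_L$ are the only idle data channels.

This process is driven by a Markov chain whose state consists of the position in the period, the $J_g$, the current share, and the parity of the earlier shares of the current bit. The state has $O(\log G)$ bits.

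Store each state bit in $L+1$ *mask* channels. Their states are redrawn in every slot, uniformly subject to their parity being that bit. The full occupancy vector is then a Markov chain. Any $L$ masks in a slot are independent fair bits, independent of the driving chain and of all other slots.

For large $N$, this uses at most $N$ channels. Add always busy channels to reach $N$. Start in stationarity, so that the position in the period is uniform. Let $T=G^3\tau$, so that there are $G^3$ data slots. All non-data channels have bandwidth $1/(LT)$ and together contribute at most 1 to any throughput.

### 2) A joint design

Sense one data channel with the SP rule until the first ACK. This takes at most $G/q$ data slots in expectation and reveals the position in the period.

In later periods, sense the pilot and one mask. Access the pilot when its outcome $\Theta$ is 1. Access the mask when both outcomes are 1. Other sensed channels are not accessed. Each access requires the channel's own NP test to pass, so (1) holds.

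A pilot ACK proves that the pilot is idle. A mask ACK without a pilot ACK proves that the pilot is busy. Since $q<1$, the NP test has miss probability exactly $\zeta$. So an idle pilot is identified with probability $q$, and a busy one with probability $\zeta q/2$.

One identified slot determines a share. Hence some share remains unknown with probability at most
$$Ldm\,\epsilon^r(1-\zeta q/2)^r\le2Ld/G^2 .$$
If all shares are known, sense and access $J_1,\dots,J_L$ in the data slot. They are certainly idle, so (1) holds. Otherwise do not access. Thus
$$V^*\ge(G^3-G/q)\,L\,(1-2Ld/G^2)=(1-o(1))LG^3. \tag{12}$$

### 3) What separated and myopic designs learn

Fix an SP or myopic design. It earns at most $L$ from data channels up to and including the slot of its first data ACK. Afterwards, the position in the period is known. Fix a later period and condition on the history before it.

Before the data slot, the states of the sensed channels are conditionally independent given $H_t$. For a channel whose state is not determined by $H_t$, any access rule is therefore a randomized test on that channel's own measurement. The myopic optimization decouples across channels, and bandwidths are positive. Regularity then forces $\Phi_n(t)=\Theta_n(t)$ almost surely. A channel known to be busy gives no ACK, and a myopic design always accesses a channel known to be idle.

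Let $\mathcal I$ consist of the earlier history and the values $S_n(t)\Theta_n(t)$ before the data slot, for the pilot in *every* slot and for the masks that are sensed. By the preceding paragraph, $\mathcal I$ determines the ACK history at the data slot.

The mask values carry no information about the shares. The pilot values for a share either reveal it or are all zero. The latter has probability $\epsilon^r$ for either value of the share, independently across shares.

Let $\mathcal E$ be the event that each of the $Ld$ bits has an unrevealed share. It is determined by $\mathcal I$, and
$$\Pr\mathcal E^c\le Ld(1-\epsilon^r)^m\le Ld\,e^{-G}. \tag{13}$$
Any $m-1$ shares of a bit are uniform whatever its value. So on $\mathcal E$, the $J_g$ remain independent and uniform given $\mathcal I$.

### 4) Reward in the data slot

Let $\mathcal A$ be the sensed set. On $\mathcal E$, for a sensed data channel $n$ in group $g$, define
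$$\varphi_n=\Pr\{\Phi_n=1\mid\mathcal I,J_g=n\},\qquad\delta_n=\Pr\{\Phi_n=1\mid\mathcal I,J_g\notin\mathcal A\}.$$
The other sensed channels have the same joint law under both conditions. Hence $\varphi_n\le\psi(\delta_n)$.

A supporting line of $\psi$ at $\zeta$ gives $\psi(\delta)\le(q-\mu\zeta)+\mu\delta$, where $\mu\ge0$ and $q-\mu\zeta\ge\psi(0)\ge0$.

By (1), the expected number of collisions in the slot is at most $\zeta L$. On $\mathcal E$, the event $J_g\notin\mathcal A$ has conditional probability at least $(G-L)/G$. Therefore
$$\mathbb E\Big[1_{\mathcal E}\sum_n\delta_n\Big]\le\frac{\zeta LG}{G-L}.$$
The expected data reward on $\mathcal E$ is thus
$$\frac1G\,\mathbb E\Big[1_{\mathcal E}\sum_n\varphi_n\Big]\le\frac1G\Big[(q-\mu\zeta)L+\frac{\mu\zeta LG}{G-L}\Big]\le\frac{Lq}{G-L}.$$
Using (13) and summing over periods,
$$\max\{V_{\rm SP},V_{\rm my}\}\le1+L+G^3\Big(\frac{Lq}{G-L}+L^2de^{-G}\Big)=(1+o(1))LqG^2. \tag{14}$$
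Since $G=(1-o(1))N/L$, (12) and (14) prove (b). ∎

## Appendix E: Proof of Theorem 4

Use the instance of Appendix D with binary measurements satisfying $\Pr\{Y=1\mid\text{busy}\}=\zeta$ and $\Pr\{Y=1\mid\text{idle}\}=u$. This sensor is regular, with $\Theta=Y$, and $u$ takes the place of $q$. Replace one always busy channel by a second pilot whose state always equals that of the first. Its measurement has $v$ in place of $u$.

The SP approach learns the position in the period as before and then senses both pilots. It misses a share with probability
$$(1-u)^r(1-v)^r\le(1-u)^r(1-\zeta u/2)^r .$$
As in (12), it almost always senses $J_1,\dots,J_L$ in the data slot. Hence $V_{\rm SP}\ge(1-o(1))LuG^3$.

Suppose a myopic design senses both pilots while their state is uncertain. Since $\zeta<v<u$, the idle-to-busy likelihood ratio of their measurements strictly decreases along $(1,1),(1,0),(0,1),(0,0)$. The first two outcomes have total probability $\zeta$ when the pilots are busy. By the NP lemma, the unique myopic rule accesses each pilot exactly when the first pilot's measurement is 1. The two ACKs are then equal.

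If only the second pilot is sensed, its ACK can be simulated from the first pilot's value of $S\Theta$ by multiplying by an independent bit of mean $v/u$. Adding these bits to $\mathcal I$ reveals nothing about the shares.

Steps 3 and 4 of Appendix D therefore apply to every myopic design and give $V_{\rm my}\le(1+o(1))LuG^2$. The ratio $V_{\rm SP}/V_{\rm my}$ is at least $(1-o(1))G=(1-o(1))N/L$. ∎
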